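# HIDDEN CURVATURE IN VECTOR QUASICONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The weak supremum of a vector quasiconcave program need not bound a convex set. This paper studies how far from convex it can be, locally and at points with a strictly positive normal, for an arbitrary closed, pointed and solid ordering cone in $R^m$. In Section 2 a curvature $\kappa$ is attached to the cone, and every $C^2$ hypersurface with $\kappa<0$ is shown to be locally a weak supremum. The converse inequality, in nonstrict form, is then proved for any number of variables. Section 3 treats uniformly pseudoconcave programs, in the viscosity sense, and Section 4 treats Lipschitz semialgebraic quasiconcave programs, at generic points. Section 5 characterizes the cones for which every continuous quasiconcave program has a convex image; the Lorentz and semidefinite cones are among them. Finally, Section 6 shows that a cone with only five facets already imposes an elliptic inequality of mean curvature type on an open set of normals.

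## 1. QUASICONCAVE OPERATORS AND THEIR FRONTS

Throughout, $Y=R^m$, $m\ge3$, is ordered by a closed convex pointed cone $Y_+$, and $e\in\operatorname{int}Y_+$ is fixed. Put
$$B=\{l\in Y^*\mid l\ge0\text{ on }Y_+,\ l(e)=1\}.$$
The relative interior $B^\circ$ of this compact convex set consists of its strictly positive functionals. Let $E$ be the closure of the set of extreme points of $B$. Then $E\cap B^\circ=\emptyset$.

Let $\mathcal D$ be a convex subset of a real linear space, containing more than one point. An operator $F:\mathcal D\to Y$ is *quasiconcave* if the sets $\{x\mid F(x)\ge y\}$ are convex. We use the finite-dimensional case of a theorem of Benoist, Borwein and Popovici.

**Theorem 1.1.** (See [2].) $F$ is quasiconcave if and only if $l\circ F$ is quasiconcave for every extreme point $l$ of $B$, or equivalently, by passing to limits, for every $l\in E$.

Tran Quoc Chien [1] constructs dual problems for the program
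$$\text{find }\ \operatorname{Sup}^w\mu_F(\mathcal D)=S,\qquad \mu_F(\mathcal D)=F(\mathcal D)-Y_+ ,$$
where $\mathcal D$ is given by affine or convex constraints. Let $A$ be the closure of the *image* $\mu_F(\mathcal D)$. We suppose $A\ne Y$ whenever we speak of $S$. Then $S$ is the boundary of $A$, and we call it the *front*.

If $A$ is convex, weighted sums of the criteria already describe $S$. The set-valued dual objective of [1] is needed because fronts can be nonconvex. Since that theory admits an arbitrary cone, one is led to ask which nonconvex fronts a given cone allows.

The earlier answers known to us concern the coordinatewise order. Billera and Bixby [3] treat concave criteria. Weber [4], [5] realizes with quasiconcave criteria all finite unions of corners and all compactly generated sets that become convex after rescaling the axes. For that order, therefore, smooth fronts with positive normals obey no curvature restriction. We shall see that other cones behave quite differently.

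Fix a Euclidean hyperplane $H\subset Y$ complementary to $e$. Then
$$A=\{\xi+he\mid \xi\in H,\ h\le u(\xi)\},\qquad u(\xi)=\sup_{x\in\mathcal D}\ \min_{l\in E}\,l(F(x)-\xi).\tag{1.1}$$
Thus $S$ is the graph of the *height function* $u$. All height functions have a common Lipschitz constant, so their pointwise convergence is locally uniform.

Let $\psi$ be a $C^2$ function near $\xi_0\in H$ and put $y_\psi(\xi)=\xi+\psi(\xi)e$. The *jet* of $\psi$ at $\xi_0$ is the pair $(n,q)$ given by
$$n\in Y^*,\quad n(e)=1,\quad n|_H=-D\psi(\xi_0),\qquad q(\zeta)=\tfrac12D^2\psi(\xi_0)[\zeta,\zeta].$$
We call $n$ the *normal*. The map $J\zeta=\zeta-n(\zeta)e$ is an isomorphism of $H$ onto $\ker n$, and
$$y_\psi(\xi_0+\zeta)=y_\psi(\xi_0)+J\zeta+q(\zeta)e+o(|\zeta|^2),\qquad l(J\zeta)=(l-n)(\zeta)\quad\forall l\in B.\tag{1.2}$$
If $\psi\le u$ near $\xi_0$ and $\psi(\xi_0)=u(\xi_0)$, then $(n,q)$ is a *lower jet* of $u$. As in the theory of viscosity solutions [6], lower jets allow one to state a curvature inequality for a nonsmooth front.

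**Definition.** A quasiconcave $F$ is *uniformly pseudoconcave* if, on the convex hull $\Delta$ of any finite subset of $\mathcal D$, it is Lipschitz and there is a constant $C$ such that
$$\varphi''\le C|\varphi'|,\qquad \varphi(t)=l(F(x+tw)),\tag{1.3}$$
in the sense of distributions, for all $l\in E$ and all segments $x+tw$ in $\Delta$ with $|w|=1$. The norm is any Euclidean norm on the affine hull of $\Delta$.

This class contains Lipschitz concave operators and their quotients by positive affine functions. It contains the Lipschitz operators for which all the functions $-\exp(-r\,l\circ F)$ are concave for some common $r>0$.

It also contains every $C^2$ quasiconcave operator on a compact convex body such that no $f=l\circ F$, $l\in E$, has a critical point. Indeed, $D^2f\le0$ on $\ker Df$ (see [7]). Splitting a unit vector $w$ along this kernel and its normal gives
$$D^2f[w,w]\le3\|D^2f\|\,|Df\,w|/|Df|.$$

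## 2. CURVATURE WITH RESPECT TO AN ORDERING CONE

For $n\in B^\circ$ and a quadratic form $q$ on $H$ put
$$Z(n)=\{(l,\zeta)\in E\times H\mid |\zeta|=1,\ (l-n)(\zeta)=0\},$$
$$\kappa(n,q)=\inf_R\ \max_{(l,\zeta)\in Z(n)}\big[q(\zeta)+(l-n)(R(\zeta))\big],\tag{2.1}$$
where $R$ runs through the homogeneous quadratic maps $H\to H$. The map $R$ represents a second order change of parameters on the hypersurface.

A finite family $(l_j,\zeta_j)\in Z(n)$ with weights $c_j>0$, $\sum c_j=1$, is *balanced at $n$* if
$$\sum_j c_j\,(l_j-n)|_H\otimes\zeta_j\otimes\zeta_j=0.\tag{2.2}$$

**Lemma 2.1.** $\kappa(n,q)$ is the maximum of $\sum c_jq(\zeta_j)$ over the families balanced at $n$. It equals $-\infty$ if there is no such family.

*Proof.* Let $\mathcal C$ be the convex hull of the points $\big((l-n)|_H\otimes\zeta\otimes\zeta,\ q(\zeta)\big)$, $(l,\zeta)\in Z(n)$. It is compact, so the minimax theorem gives
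$$\kappa(n,q)=\inf_R\max_{(\tau,s)\in\mathcal C}\big(s+\langle R,\tau\rangle\big)=\max_{(\tau,s)\in\mathcal C}\inf_R\big(s+\langle R,\tau\rangle\big).$$
The last infimum is $s$ if $\tau=0$, and $-\infty$ otherwise. □

Hence $\kappa$ is nondecreasing and positively homogeneous in $q$, it does not exceed the largest eigenvalue $\lambda_{\max}(q)$, and
$$\kappa(n,q+t|\cdot|^2)=\kappa(n,q)+t.$$
By (2.1) it is upper semicontinuous. Let $\kappa_*$ be its lower semicontinuous envelope. Then $\{\kappa<0\}$ is open, and its closure among the pairs with $n\in B^\circ$ is $\{\kappa_*\le0\}$.

**Lemma 2.2.** Let $Q:H\to Y$ be a homogeneous quadratic map with $n\circ Q\ge q$ and $l(Q(\zeta))\le0$ on $Z(n)$. Then $\kappa(n,q)\le0$.

*Proof.* Write $Q=(n\circ Q)e+JR$. Then $l\circ Q=n\circ Q+(l-n)\circ R$, and this $R$ can be used in (2.1). □

**Theorem 2.1.** (Realization theorem.)

Let $\psi$ be of class $C^2$ near $\xi_0$, and suppose that its jet at $\xi_0$ satisfies $n\in B^\circ$ and $\kappa(n,q)<0$. Then there is a $C^2$ uniformly pseudoconcave operator on a cube in $R^{m-1}$ whose height function equals $\psi$ near $\xi_0$. If $\psi$ is a polynomial, the operator is polynomial.

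*Proof.* Choose $R$ for which the maximum in (2.1) is negative, and put
$$F(x)=y_\psi(\xi_0+x+R(x)),\qquad x\in H.$$
By (1.2), $DF(0)=J$ and $\frac12D^2F(0)[\zeta,\zeta]=q(\zeta)e+JR(\zeta)$. Thus at $x=0$ we have, for all $l\in E$,
$$l\circ DF(x)\ne0,\qquad l(D^2F(x)[w,w])<0\quad\text{if }\ l(DF(x)w)=0,\ |w|=1.$$
By compactness this persists on a small cube $\mathcal D$ centred at $0$. Along a segment, every critical point of $l\circ F$ is then a strict local maximum. So $F$ is quasiconcave, and it is uniformly pseudoconcave by the last paragraph of Section 1.

If the cube is small, the directions of all chords of $F(\mathcal D)$ are close to $\ker n$, which meets $Y_+$ only at $0$. Hence no point of $F(\mathcal D)$ dominates another one. Therefore $u=\psi$ on $\{\xi_0+x+R(x)\mid x\in\mathcal D\}$, which is a neighbourhood of $\xi_0$. □

The converse requires more work. A general program has many more than $m-1$ variables, and neither its objective nor its optimal solutions need be smooth.

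## 3. UNIFORMLY PSEUDOCONCAVE PROGRAMMING

A regularization of $F$ has to keep its values in $Y$, so the functions $l\circ F$ cannot be treated one at a time. Convolution respects this requirement but need not preserve quasiconcavity. We show that under (1.3) the loss is small and can be repaired.

Let $\rho\ge0$ be a smooth function on $R^N$ with integral $1$, positive exactly on the open unit ball. Put $f_\delta(x)=\int f(x+\delta z)\rho(z)\,dz$.

**Lemma 3.1.** Given $C,K,\eta>0$, there is $\delta_0>0$ with the following property. Let $\delta<\delta_0$, and let $f$ be $K$-Lipschitz on the ball of radius $2\delta$ about $x\in R^N$ and satisfy $\varphi''\le C|\varphi'|$ along its unit speed segments. Then
$$\partial_w^2f_\delta(x)\le C|\partial_wf_\delta(x)|+\eta\qquad\text{for all }|w|=1.$$

*Proof.* Suppose that the inequality fails for $f_k,x_k,w_k$ and $\delta_k\to0$. Put
$$g_k(z)=\big(f_k(x_k+\delta_kz)-f_k(x_k)\big)/\delta_k,\qquad |z|<2.$$
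The hypothesis, integrated over parallel segments, gives
$$C\Big|\int\rho\,\partial_{w_k}g_k\Big|+\eta\ <\ \frac1{\delta_k}\int g_k\,\partial_{w_k}^2\rho\ \le\ C\int\rho\,|\partial_{w_k}g_k|.\tag{3.1}$$
The functions $g_k$ are $K$-Lipschitz, and $g_k-\frac12CK\delta_k|z|^2$ is concave. Along a subsequence, $w_k\to w$, the $g_k$ converge uniformly to a concave function $g$, and their gradients converge almost everywhere.

By (3.1), $\int g\,\partial_w^2\rho\ge0$. Since $\partial_w^2g$ is a nonpositive measure, it vanishes on the open unit ball. The Hessian measure of $g$ is negative semidefinite, so a zero diagonal entry forces a zero row. Hence $\partial_wg$ is constant on that ball, and
$$\int\rho\,|\partial_{w_k}g_k|-\Big|\int\rho\,\partial_{w_k}g_k\Big|\to0 .$$
This contradicts (3.1). □

Put $\Theta(y)=\min_{l\in E}l(y)=\min_{l\in B}l(y)$.

**Lemma 3.2.** Let $U\subset R^N$ be bounded, open and convex. Let $G:U\to Y$ be of class $C^2$, with $\Theta(G(x))\to-\infty$ as $x\to\partial U$, and suppose that
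$$l(D^2G(x)[w,w])<0\quad\text{whenever }\ l\in E,\ w\ne0,\ l(DG(x)w)=0.\tag{3.2}$$
Then every lower jet $(n,q)$ of the height function of $G$ with $n\in B^\circ$ satisfies $\kappa(n,q)\le0$.

*Proof.* By (3.2) each $l\circ G$ is strictly quasiconcave, and so is $\Theta(G(\cdot)-\xi)$. This function therefore has a unique maximizer $x(\xi)$, which depends continuously on $\xi$.

Let $\psi$ give the lower jet at $\xi_0$. Put
$$x_0=x(\xi_0),\quad y_0=y_\psi(\xi_0),\quad L=DG(x_0),\quad k=G(x_0)-y_0,$$
$$M=\{p\in B\mid p(k)=0,\ p\circ L=0\}.$$
We have $\Theta(k)=0$. The set $M$ is nonempty: otherwise separation gives $w$ with $p(Lw)>0$ for all $p\in B$ vanishing at $k$, and $\Theta(G(x_0+tw)-y_0)>0$ for small $t>0$.

Fix $p\in M$ and $\zeta\in H$. For $t\downarrow0$ put $x_t=x(\xi_0+t\zeta)$ and $s_t=|x_t-x_0|$. Since $\psi$ lies below the height function,
$$G(x_t)\ge y_0+tJ\zeta+\big(t^2q(\zeta)+o(t^2)\big)e.\tag{3.3}$$
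Along a suitable sequence $t\downarrow0$ one of two cases occurs.

(a) $s_t=O(t)$. Then $p(G(x_t)-y_0)=O(t^2)$, because $p(k)=0$ and $p\circ L=0$.

(b) $s_t/t\to\infty$ and $(x_t-x_0)/s_t\to w$. Write $p=\sum\lambda_jl_j$ with $\lambda_j>0$ and $l_j\in E$. Each $l_j$ vanishes at $k$, so (3.3) gives $l_j(Lw)\ge0$. As $p\circ L=0$, all these numbers are zero. By (3.2) and Taylor's formula, $p(G(x_t)-y_0)\le-cs_t^2$ for some $c>0$.

In both cases, applying $p$ to (3.3) gives $(p-n)(\zeta)\le0$. Since $\zeta$ is arbitrary, $M=\{n\}$.

Now $n$ is strictly positive, so $k=0$. Moreover, the range of $L$ is the whole of $\ker n$. Otherwise a second functional would annihilate the range, and a perturbation of $n$ within $B$ would give another element of $M$.

For $p=n$, (3.3) gives
$$n(G(x_t)-y_0)\ge t^2q(\zeta)+o(t^2),$$
which excludes case (b). Thus $(x_t-x_0)/t$ has a limit point $w$. By (3.3), $Lw\ge J\zeta$. Both vectors lie in $\ker n$, so they are equal, and we obtain
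$$Lw=J\zeta,\qquad \tfrac12\,n(D^2G(x_0)[w,w])\ge q(\zeta).\tag{3.4}$$

By (3.2) the form $n\circ D^2G(x_0)$ is negative definite on $\ker L$. Its maximizer on $\{w\mid Lw=J\zeta\}$ is therefore a linear function $W\zeta$ of $\zeta$. Put
$$Q(\zeta)=\tfrac12D^2G(x_0)[W\zeta,W\zeta].$$
Then $n\circ Q\ge q$ by (3.4), and $l(Q(\zeta))\le0$ on $Z(n)$ by (3.2). Lemma 2.2 completes the proof. □

**Theorem 3.1.** (Curvature principle.)

Let $F$ be uniformly pseudoconcave on a convex set $\mathcal D$ of any dimension, finite or infinite. Then every lower jet $(n,q)$ of its height function with $n\in B^\circ$ satisfies
$$\kappa_*(n,q)\le0.$$

*Proof.* We first approximate $u$ by height functions of the kind considered in Lemma 3.2.

Choose a countable subset of $\mathcal D$ whose values are dense in $F(\mathcal D)$. By (1.1), $u$ is the limit of the height functions of $F$ on the convex hulls $\Delta$ of increasing finite parts of this set. Identify the affine hull of such a $\Delta$ with $R^N$. By continuity we may further replace $\Delta$ by a slightly smaller homothetic copy lying in its interior. Write the interior of this copy as
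$$U=\{x\mid a_i(x)>0,\ i=1,\dots,r\},$$
where the $a_i$ are affine and $a_i\le1$ on $U$.

With $C$ from (1.3), put
$$b(x)=(C^2+1)|x|^2-\sum_i\log a_i(x),\qquad g=-\exp b.$$
For $|w|=1$ we have
$$C|\partial_wg|+\partial_w^2g=\big(C|\partial_wb|-|\partial_wb|^2-\partial_w^2b\big)\exp b\le-1.\tag{3.5}$$
Given $\varepsilon>0$, apply Lemma 3.1 with $\eta=\varepsilon/2$ to all the functions $l\circ F$, $l\in E$. For sufficiently small $\delta<\varepsilon$ put
$$G=F_\delta+\varepsilon g\,e\quad\text{on }U.$$
If $l(DG\,w)=0$ and $|w|=1$, then $|\partial_w(l\circ F_\delta)|=\varepsilon|\partial_wg|$. Hence by (3.5)
$$l(D^2G[w,w])\le C\varepsilon|\partial_wg|+\varepsilon/2+\varepsilon\,\partial_w^2g<0 .$$
So $G$ satisfies the hypotheses of Lemma 3.2. Since $g<0$ and $F_\delta\to F$ uniformly on $U$, the height function of $G$ tends to that of $F|_U$ as $\varepsilon\to0$. A diagonal choice gives height functions $u_j$ of such operators with $u_j\to u$ locally uniformly.

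Let $\psi$ give the lower jet $(n,q)$ at $\xi_0$. Subtracting $|\xi-\xi_0|^4$ from $\psi$, we may assume that $u-\psi$ has a strict local minimum there. Then $u_j-\psi$ has local minima at points $\xi_j\to\xi_0$. The jets $(n_j,q_j)$ of $\psi$ at $\xi_j$ are lower jets of $u_j$ and tend to $(n,q)$. For large $j$ we have $n_j\in B^\circ$, and $\kappa(n_j,q_j)\le0$ by Lemma 3.2. □

**Remark 1.** By Theorems 2.1 and 3.1, the lower jets with strictly positive normals of all uniformly pseudoconcave programs fill the open set $\{\kappa<0\}$ and lie in its closure. Up to this closure, polynomial programs in $m-1$ variables already produce all of them.

The curvature principle also has a global consequence.

**Corollary.** (Filling principle.)

Let $n\in B^\circ$, and suppose that balanced families exist at all normals near $n$. Let $F$ be uniformly pseudoconcave, and let $V$ be a bounded, relatively open subset of a hyperplane $\{y\mid n(y)=c\}$. If the relative boundary of $V$ lies in $A$, then $V\subset A$.

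If no family is balanced at $n$, this conclusion fails for some polynomial uniformly pseudoconcave $F$.

*Proof.* The hyperplane is the graph of $a(\xi)=c-n(\xi)$. Let $V'\subset H$ be the projection of $V$ along $e$, so that $u\ge a$ on $\partial V'$. Suppose that $u<a$ somewhere in $V'$. For small $\delta>0$ the function $u-a-\delta|\xi|^2$ then has an interior minimum. This gives a lower jet $(n',\delta|\cdot|^2)$ with $n'$ close to $n$. By Lemma 2.1, $\kappa_*=\delta>0$ at this jet, contrary to Theorem 3.1.

If no family is balanced at $n$, Theorem 2.1 realizes $\psi(\xi)=-n(\xi)+|\xi|^2$ near $0$. For small $r$, the part of the hyperplane $\{n=r^2\}$ above $|\xi|<r$ has its boundary in $A$ and its centre outside $A$. □

## 4. SEMIALGEBRAIC QUASICONCAVE PROGRAMMING

For semialgebraic data, condition (1.3) can be dropped at generic points of the front. We use three standard facts (see [8]):

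(i) A semialgebraic multifunction with nonempty values has a semialgebraic selection.

(ii) A semialgebraic map on an open set is $C^2$ outside a closed, nowhere dense semialgebraic subset.

(iii) A semialgebraic set has a finite stratification into semialgebraic $C^1$ manifolds, compatible with a given semialgebraic subset, which satisfies Whitney's condition (a). That is, if points of one stratum converge to a point of another, then every limit of their tangent spaces contains the tangent space of the second stratum at that point.

Our use of (iii) follows the idea of the projection formula of Bolte, Daniilidis, Lewis and Shiota [9].

**Theorem 4.1.** Suppose that $Y_+$, $\mathcal D\subset R^N$ and $F$ are semialgebraic, that $\mathcal D$ is compact and convex, and that $F$ is Lipschitz and quasiconcave. Then there is a closed, nowhere dense semialgebraic subset of $H$ outside which $u$ is $C^2$ and all its jets with $n\in B^\circ$ satisfy $\kappa(n,q)\le0$.

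*Proof.* We may assume that $\mathcal D$ has interior points. Let $\Omega$ be the open set where $u$ is $C^2$ and its normal lies in $B^\circ$. Put $y(\xi)=\xi+u(\xi)e$, and select semialgebraically $x(\xi)\in\mathcal D$ with
$$k=F(x(\xi))-y(\xi)\in Y_+ .$$
The segment from $y(\xi)$ to $y(\xi)+k$ lies in $A$, so the normal at $\xi\in\Omega$ is nonpositive at $k$. Hence $k=0$.

After removing a nowhere dense set from $\Omega$, the map $x$ is $C^2$. Then
$$\Gamma=\{(x(\xi),y(\xi))\mid\xi\in\Omega\}$$
is a manifold of dimension $m-1$ contained in the graph of $F$. Stratify this graph compatibly with $\Gamma$, and remove from $\Omega$ the closure of the set of parameters belonging to strata of dimension less than $m-1$. Since $F$ is Lipschitz, the strata of dimension $N$ project onto an open set $\mathcal D_0$ of full measure in $\mathcal D$, on which $F$ is $C^1$.

Fix a remaining point $\xi_0$. Let $(n,q)$ be the jet of $u$ there, and put $x_0=x(\xi_0)$. Let $\mathcal L$ be the convex hull of all limits of $DF(z)$ as $z\to x_0$ in $\mathcal D_0$. It is nonempty and compact. Every $L\in\mathcal L$ satisfies
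$$L\circ Dx(\xi_0)=J,\tag{4.1}$$
$$l(F(x))>l(F(x_0))\ \Rightarrow\ l(L(x-x_0))\ge0\qquad\forall l\in E,\ \forall x\in\mathcal D.\tag{4.2}$$
Indeed, for limits of derivatives (4.1) follows from condition (a), and (4.2) follows from the quasiconcavity of $l\circ F$ on the segments $[z,x]$. Both properties pass to convex combinations.

We claim that some $L\in\mathcal L$ also satisfies
$$n(L(x-x_0))\le0\qquad\forall x\in\mathcal D.\tag{4.3}$$
Otherwise the minimax theorem gives a point $x$, which may be taken in $\operatorname{int}\mathcal D$, such that $n(Lw)>0$ for $w=x-x_0$ and all $L\in\mathcal L$. Write $F(z)=\xi(z)+h(z)e$ and put $\theta(z)=h(z)-u(\xi(z))$. This function is Lipschitz, nonpositive, and zero at $x_0$. For $z\in\mathcal D_0$ near $x_0$ we have $D\theta(z)w\ge c>0$. Integrate along almost every segment $[z,z+tw]$, with $t>0$ small and fixed, and let $z\to x_0$. We obtain $\theta(x_0+tw)\ge ct>0$, a contradiction.

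Take $L$ satisfying (4.3). By (4.1),
$$L(x(\xi_0+\zeta)-x_0)=J\zeta+P(\zeta)+o(|\zeta|^2)$$
with a homogeneous quadratic map $P:H\to Y$. By (4.3), $n\circ P\le0$.

Let $(l,\zeta)\in Z(n)$ and $\varepsilon>0$. Since $l\ne n$, there is $\zeta'\in H$ with $(l-n)(\zeta')=\varepsilon-q(\zeta)$. Along $\xi_t=\xi_0+t\zeta+t^2\zeta'$ we have
$$l(y(\xi_t)-y(\xi_0))=\varepsilon t^2+o(t^2)>0 .$$
Now (4.2), applied to $x(\xi_t)$, gives $\varepsilon-q(\zeta)+l(P(\zeta))\ge0$. Letting $\varepsilon\to0$, we see that $Q=qe-P$ satisfies the hypotheses of Lemma 2.2. □

## 5. ORDERING CONES WHICH FORCE CONVEXITY

An *edge* of $B$ is a one-dimensional face, not necessarily exposed.

**Lemma 5.1.** Suppose that all edges of $B$ lie in $E$. Then the intersection of $B$ with a hyperplane or a closed half-space is the convex hull of points of $E$ belonging to that intersection.

*Proof.* A point in the relative interior of a face of dimension at least two is the midpoint of a segment of that face parallel to the given hyperplane. Hence every extreme point of the intersection is an extreme point of $B$ or lies on an edge. □

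**Theorem 5.1.** (Convexity theorem.)

The following statements about the cone $Y_+$ are equivalent.

(i) Every edge of $B$ lies in $E$.

(ii) For every quasiconcave $F$ and every $n\in B$, the function $n\circ F$ is quasiconcave.

(iii) For every quasiconcave $F$ which is continuous on segments, $\mu_F(\mathcal D)$ is convex.

If they hold, then $\kappa(n,q)=\lambda_{\max}(q)$ for all $n\in B^\circ$.

*Proof.* (i) ⇒ (ii). Let $a=F(x)$, $b=F(x')$ and $z\in F([x,x'])$, and suppose $n(a)\le n(b)$. By Lemma 5.1, $n$ is a convex combination of functionals $l\in E$ with $l(a)\le l(b)$. Each of them satisfies $l(z)\ge l(a)$, so $n(z)\ge n(a)$.

(ii) ⇒ (iii). This step is known in substance (cf. [10], [11]). By separation, $F([x,x'])\subset[a,b]+Y_+$. Thus the compact set
$$\{(s,t)\in[0,1]^2\mid(1-t)a+tb\le F((1-s)x+sx')\}$$
has a nonempty interval above each $s$, and so it is connected. It contains $(0,0)$ and $(1,1)$. Hence $[a,b]\subset\mu_F(\mathcal D)$, and convexity follows.

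(iii) ⇒ (i). Let $n\notin E$ lie on an edge $\Gamma$. Choose $v\in Y$ such that $n(v)=0$ and $l\mapsto l(v)$ is not constant on $\Gamma$. This function takes both signs on $\Gamma$, so $\pm v\notin Y_+$.

Put $c(l)=\min\{0,l(v)\}$ for $l\in E$, and consider its concave envelope on $B$,
$$\hat c(p)=\max\Big\{\sum\lambda_jc(l_j)\ \Big|\ p=\sum\lambda_jl_j,\ \lambda_j>0,\ l_j\in E\Big\}.$$
It is upper semicontinuous, since $E$ is compact. Every representation of $n$ uses only points of $\Gamma\setminus\{n\}$, and one of them has $l(v)<0$. Hence $\hat c(n)<0$. Choosing an affine majorant of $\hat c$, we obtain $z\in Y$ with
$$n(z)<0,\qquad l(z)\ge\min\{0,l(v)\}\quad\forall l\in E.$$

Let $F$ be the piecewise affine operator on $[-1,1]$ with values $0,z,v$ at $-1,0,1$. It is quasiconcave by Theorem 1.1. If $v/2\le F(s)$, then $n(F(s))\ge0$, so $s=\pm1$. This would give $v\in Y_+$ or $-v\in Y_+$. Thus the image contains $0$ and $v$, but not $v/2$.

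Finally, assume (i) and let $|\zeta|=1$. By Lemma 5.1, $n=\sum c_jl_j$ with $(l_j,\zeta)\in Z(n)$. This family is balanced, so $\kappa(n,q)\ge q(\zeta)$. □

**Remark 2.** For the Lorentz cones, and for the cones of positive semidefinite matrices of order at least two, $B$ has no edges. For these orders the front of every continuous quasiconcave program bounds a convex set. It is determined by the scalar quasiconcave programs $\sup_{\mathcal D}n\circ F$, $n\in B$.

No polyhedral cone satisfies (i). Nevertheless, the curvature restriction survives perturbations of the cone.

**Theorem 5.2.** Let $B$ satisfy (i), and let $B_j$ be the corresponding sets for other ordering cones, with the same $e$. If $B_j\to B$ in the Hausdorff sense, then their curvatures $\kappa_j(n,q)$ converge to $\lambda_{\max}(q)$, uniformly on compact sets of pairs $(n,q)$ with $n\in B^\circ$.

*Proof.* Every extreme point $l$ of $B$ is a limit of extreme points of $B_j$. To see this, approximate $l$ by points of $B_j$, write these as convex combinations of $m$ extreme points, and pass to limits along subsequences. Consequently, if $n_j\to n\in B^\circ$, every point of $Z(n)$ is a limit of points of the corresponding sets $Z_j(n_j)$.

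If the assertion fails, then along a subsequence
$$(n_j,q_j)\to(n,q),\qquad \kappa_j(n_j,q_j)<t<\lambda_{\max}(q).$$
Choose $R_j$ with $q_j(\zeta)+(l-n_j)(R_j(\zeta))<t$ on $Z_j(n_j)$. Maps of the form $\zeta\mapsto\alpha(\zeta)\zeta$, with $\alpha$ linear, do not affect this inequality. We may therefore take all $R_j$ in a fixed complement of the space of such maps.

If a subsequence of $R_j$ is bounded, its limit points give $\kappa(n,q)\le t$, contrary to Theorem 5.1.

Otherwise $R_j/\|R_j\|$ has a limit point $R\ne0$ with $(l-n)(R(\zeta))\le0$ on $Z(n)$. By Lemma 5.1 the inequality extends to all $l\in B$ with $(l-n)(\zeta)=0$. Since $n\in B^\circ$, it follows that $R(\zeta)$ is parallel to $\zeta$ for every $\zeta$. In coordinates, $\zeta_1R^{(i)}=\zeta_iR^{(1)}$ for all $i$. Hence $\zeta_1$ divides $R^{(1)}$, and $R(\zeta)=\alpha(\zeta)\zeta$. This contradicts the choice of the complement. □

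**Corollary.** Let $B$ satisfy (i), let $\mathcal N\subset B^\circ$ be compact, and let $\eta>0$. For every cone sufficiently close to $Y_+$, polyhedral or not, each jet covered by Theorem 3.1 or 4.1 with $n\in\mathcal N$ satisfies
$$\lambda_{\max}(q)\le\eta\max_{|\zeta|=1}|q(\zeta)|.$$
In particular, if $\eta\le1/(m-1)$, then $\operatorname{trace}q\le0$.

*Proof.* Apply Theorem 5.2 on a compact neighbourhood of $\mathcal N$ and use homogeneity in $q$. For $\eta\le1/(m-1)$ the smallest eigenvalue is $-\max_{|\zeta|=1}|q(\zeta)|$, and it outweighs the other $m-2$ eigenvalues. □

## 6. POLYHEDRAL ORDERING CONES

**Example 1.** Let $Y_+$ be simplicial, so that $E=\{l_1,\dots,l_m\}$ and $n=\sum\lambda_il_i$ with all $\lambda_i>0$. Given a balanced family, let $P_i$ be the sum of the terms $c_j\zeta_j\otimes\zeta_j$ belonging to $l_i$.

Up to a factor, the only linear relation among the $l_i-n$ has coefficients $\lambda_i$. Hence (2.2) gives $P_i=\lambda_iP$ for a single tensor $P$. This tensor is annihilated by every $l_i-n$, so it vanishes, which is impossible. Thus $\kappa=-\infty$, and every $C^2$ hypersurface with a strictly positive normal is locally a front.

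**Example 2.** Let $m=3$. Put $p_j=(l_j-n)|_H$, regarded as a vector of the Euclidean plane $H$, and let $p_j^\perp$ be its rotation through a right angle. Lemma 2.1 becomes
$$\kappa(n,q)=\max\Big\{\sum\gamma_jq(p_j^\perp)\ \Big|\ \gamma_j\ge0,\ \sum\gamma_j|p_j|^2=1,\ \sum\gamma_jp_j^{\otimes3}=0\Big\}.\tag{6.1}$$
The cubes of four pairwise nonparallel plane vectors are linearly independent. The same algebra underlies the projective structure attached to a planar four-web (cf. [12]). Consequently, if $B$ is a quadrilateral and $n$ lies on neither diagonal, then $\kappa=-\infty$.

**Example 3.** Let $B$ be a pentagon with vertices $l_1,\dots,l_5$ in counterclockwise order, and let $n\in B^\circ$ lie on no diagonal. By Lagrange interpolation, the only linear relation among the five cubes has, up to a factor, the coefficients
$$\gamma_j=\prod_{i\ne j}\det(p_j,p_i)^{-1}.$$

Put $d_j=\det(p_{j-1},p_{j+1})$, with indices modulo $5$. The sign of $\gamma_j$ is that of $d_{j-1}d_{j+1}$. Hence the $\gamma_j$ have a common sign exactly when the $d_j$ do. The inequality $d_j<0$ means that $n$ lies in the triangle $l_{j-1}l_jl_{j+1}$, and this cannot hold for all $j$.

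Therefore a balanced family exists exactly when $n$ lies in the small pentagon enclosed by the five diagonals. There $\kappa$ is continuous, and the curvature principle reads
$$\sum_{j=1}^5\gamma_j\,D^2u[p_j^\perp,p_j^\perp]\le0.\tag{6.2}$$
The coefficients depend on $Du$, and their matrix is positive definite. Thus (6.2) is a quasilinear elliptic inequality. The filling principle holds for all planes with normals in the small pentagon. At the other normals off the diagonals there is no restriction at all.

For a concrete case identify $H$ with the complex plane, write $\xi=\xi_1+i\xi_2$, and take
$$Y_+=\{\xi+he\mid h+\xi_1\cos(2\pi j/5)+\xi_2\sin(2\pi j/5)\ge0,\ j=1,\dots,5\}.$$
Where $Du=0$, inequality (6.2) says that the Laplacian of $u$ is nonpositive. Consider $\psi(\xi)=a\xi_1^2+b\xi_2^2$ near the origin.

If $a+b<0$, its graph is locally the front of the quasiconcave operator
$$F(x)=y_\psi\big(x-\tfrac12(a-b)\bar x^{2}\big)$$
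on a small square. Indeed, for $R(x)=-\frac12(a-b)\bar x^2$ the expression in (2.1) equals $(a+b)/2$ throughout $Z(n)$.

If $a+b>0$, its graph is not locally the front of any program covered by Theorem 3.1 or 4.1, however many variables are used. Thus, in these classes, the saddle $\xi_1^2-2\xi_2^2$ occurs and the saddle $2\xi_1^2-\xi_2^2$ does not.

**Remark 3.** Theorem 2.1 is local, and we have not decided which hypersurfaces on the boundary of $\{\kappa<0\}$ occur. For cones not covered by Theorem 5.1, we have not proved the curvature inequality for operators which are merely continuous and quasiconcave.
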